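\documentclass[conference,letter,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sym}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of a Corrected Rate-Region Theorem for Zero-Error
Computation through a Bidirectional Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes observe i.i.d.\ copies of a finite pair $(X,Y)$ and compute
$Z=f(X,Y)$ through a relay, in one round, with zero error and unrestricted
inputs. The main theorem of Ravi and Dey (2014) describes the rate region in
four parts. Two of them, the coloring characterization and the outer bound,
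are false as printed. We prove the other two as they stand, and we prove all
four after either of two corrections. The first keeps the model. Following the
authors' later work, it replaces the OR product by a subgraph and the relay's
graph entropy by $\max\{H(Z|X),H(Z|Y)\}$. The second keeps the OR product
(taken on all input pairs) and the single letter bounds, and restricts the
decoders to use their own data symbol by symbol. One short proof covers both.
It colors each vertex by the first random independent set that contains it,
and it uses neither typical sequences nor a coding theorem for graphs or for
side information.
\end{abstract}

\section{Introduction}
A network that has to deliver only a function of its data can often save
communication by computing along the way. A small instance is the
bidirectional relay. Node A holds $X^n$, node B holds $Y^n$, and each sends
one message to a relay C. The relay answers with one broadcast, from which
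both nodes must find $Z_i=f(X_i,Y_i)$ for every $i$ without error. The
question is which expected message lengths make this possible.

The link between zero-error coding with side information and graph coloring
is due to Witsenhausen~\cite{Wit}. Alon and Orlitsky~\cite{AO} treated
variable length codes. They showed that the normalized chromatic entropy of
the OR products of a graph tends to K\"orner's graph entropy~\cite{Kor}.
Shayevitz~\cite{Sha} introduced color covers and the graph entropy region for
a one-way relay.

Ravi and Dey~\cite[Theorem~1]{RD14} applied these tools to the bidirectional
relay. Their theorem gives (i) a description of the rate region by colorings
of an OR product, (ii) an inner bound, (iii) an outer bound, and (iv) a
condition under which the bounds coincide. \emph{Parts (i) and (iii) are
false, so the theorem cannot be proved as printed.} The error is in
\cite[Lemma~3]{RD14}. The OR product forces the relay to separate two inputs
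that conflict in one coordinate, even when both nodes can already tell them
apart from other coordinates.

The authors' later paper~\cite{RD16} observes that the OR product does not
represent the problem. It proves (i) with the right graph, and it shows that a
relay that knows both sources needs the rate $\max\{H(Z|X),H(Z|Y)\}$. A
counterexample is implicit in its Corollary~1. It also has a larger inner
bound, which we do not treat. The gap between the two graphs is discussed for
general broadcast problems in~\cite{MKD}.

The known route to the corrected theorem uses two separate coding theorems.
The rates of A and B come from~\cite{Kor,AO}. The rate of the relay was
obtained in~\cite{RD16b}, for the exchange of $X$ and $Y$, from complementary
graph entropy, perfect graphs and a theorem of~\cite{TNKR}. It can also be
obtained from the Slepian--Wolf theorem~\cite{SW}, because an encoder that
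knows all the data can foresee a decoding error and send the data uncoded, as
in~\cite{SJ}.

We derive all three rates from one elementary estimate,
Lemma~\ref{lem:first}. The rest of the proof needs only Kraft's inequality,
basic information inequalities and the variance of an i.i.d.\ sum. The same
argument identifies a model in which the bounds printed in~\cite{RD14} are
correct, namely the one with symbolwise decoders.

The ingredients are not new. Sending the index of the first match in a random
list is standard in lossy compression~\cite{KZ}, and a bound on the entropy of
such an index like ours appears in~\cite{LE}. The quantity $\E\log(1/a(V))$
used below is the one in the description of graph entropy in~\cite{CKLMS}. For
perfect graphs, \cite{CFJJM} has a similar bound for greedy colorings. The
random set in Lemma~\ref{lem:block} comes from the correlated sampling
of~\cite{KT,Hol}. Symbolwise decoding is a form of the causal side information
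of~\cite{WE}. Our contribution is to combine these into a single short proof.

Section~\ref{sec:def} fixes the model and the graphs, and
Section~\ref{sec:res} states the results. Section~\ref{sec:proofs} contains
the proofs and the counterexamples, and Section~\ref{sec:con} concludes.

\section{Problem formulation and some definitions}
\label{sec:def}
\subsection{Problem formulation}
The alphabets $\cX,\cY,\cZ$ are finite and logarithms are binary. The pairs
$(X_i,Y_i)$ are i.i.d.\ with law $p_{XY}$, whose support is $S$. We apply $f$
to sequences coordinatewise.

A length-$n$ scheme has three encoders, each with a prefix-free set of binary
codewords. They produce the messages
\[
M_A=\phi_A(x^n),\quad M_B=\phi_B(y^n),\quad M_C=\phi_C(M_A,M_B).
\]
Node A outputs $\psi_A(x^n,M_C)\in\cZ^n$ and node B outputs
$\psi_B(y^n,M_C)\in\cZ^n$. As in~\cite{RD14}, inputs are \emph{unrestricted}.
That is, the scheme is \emph{zero-error} if, for every
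$(x^n,y^n)\in\cX^n\times\cY^n$ and every $i$ with $(x_i,y_i)\in S$, both
outputs have $f(x_i,y_i)$ in position $i$.

The rate region $\cR$ is the closure of the set of triples $(R_A,R_B,R_C)$
that dominate $\frac1n(\E|M_A|,\E|M_B|,\E|M_C|)$ for some zero-error scheme.
Requiring equality gives the same closure, since a scheme can be repeated and
padded.

\begin{definition}
A scheme is \emph{symbolwise} if, for each $i$, the $i$-th output of A depends
only on $(x_i,M_C)$ and that of B only on $(y_i,M_C)$. The rate region of
symbolwise zero-error schemes is $\Rs$. Clearly $\Rs\subseteq\cR$.
\end{definition}

\subsection{Graph theoretic definitions}
Let $F$ be a finite graph and $V$ a random vertex. Colorings are always
proper. The \emph{chromatic entropy} and the \emph{graph entropy} are
\[
H_\chi(F,V)=\min_c H(c(V)),\qquad H_F(V)=\min_W I(V;W),
\]
where $c$ is a coloring and $W$ is a random independent set with $V\in W$. In
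the \emph{OR product} $F^{\vee n}$, two sequences are adjacent when they are
adjacent in at least one coordinate.

\begin{definition}
The \emph{$f$-modified rook's graph} $G$ has vertex set $\cX\times\cY$. Two
pairs are adjacent when both lie in $S$, they share an entry ($x=x'$ or
$y=y'$), and $f$ differs on them. The graph $G^{(n)}$ of~\cite{RD16} keeps
those edges of $G^{\vee n}$ for which $x^n=x'^n$ or $y^n=y'^n$.
\end{definition}

In the \emph{confusability graph} $G_A$ on $\cX$, we join $x$ and $x'$ when
$(x,y)$ and $(x',y)$ are adjacent in $G$ for some $y$. The graph $G_B$ on
$\cY$ is defined symmetrically. In~\cite{RD14} these three graphs are called
$G^f_{XY}$, $G^f_{X|Y}$ and $G^f_{Y|X}$. Put
\begin{gather*}
h_A=H_{G_A}(X),\quad h_B=H_{G_B}(Y),\quad h_C=H_G(X,Y),\\
s=\max\{H(Z|X),H(Z|Y)\}.
\end{gather*}
In~\cite{RD14} the isolated vertices outside $S$ are deleted from $G$. This
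does not change $h_C$, but it does change the OR product. We keep them,
as~\cite{RD16} does, and Example~\ref{ex:pent} shows that this is necessary.

\section{Summary of Results}
\label{sec:res}
\subsection{Characterization of the rate regions}
Let $F_n$ be a graph on $\cX^n\times\cY^n$. A \emph{color cover} of $F_n$
consists of maps $c_A$ on $\cX^n$ and $c_B$ on $\cY^n$, together with a
coloring $c_C$ of $F_n$ that is a function of
$(c_A\times c_B)(x^n,y^n)=(c_A(x^n),c_B(y^n))$. Then $c_A\times c_B$ is also a
coloring of $F_n$. For a sequence of graphs $(F_n)$, let $HR$ be the closure
of the set of triples that dominate
\[
\tfrac1n\bigl(H(c_A(X^n)),\,H(c_B(Y^n)),\,H(c_C(X^n,Y^n))\bigr)
\]
for some $n$ and some color cover of $F_n$. Write $[r_1,r_2,r_3]$ for the set
of triples that dominate $(r_1,r_2,r_3)$.

\begin{theorem}\label{thm:main}
Let $p_{XY}$ and $f$ be arbitrary, and let $(\cR^*,F_n,\gamma)$ be either
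\[
\text{(a) }\ (\cR,\,G^{(n)},\,s)\qquad\text{or}\qquad
\text{(b) }\ (\Rs,\,G^{\vee n},\,h_C).
\]
\begin{enumerate}[(i)]
\item $\cR^*=HR$.
\item Let $\cR_I$ be the convex hull of the union of
\begin{align*}
\cR_{I1}&=[H(X),H(Y),\gamma],\\
\cR_{I2}&=[h_A,h_B,h_A+h_B].
\end{align*}
Then $\cR_I\subseteq\cR^*$.
\item $\cR^*\subseteq\cR_O$, where $\cR_O=[h_A,h_B,\gamma]$.
\item If $G_A$ and $G_B$ are complete, then $\cR_I=\cR_{I1}=\cR_O$, and this
set is $\cR^*$.
\end{enumerate}
\end{theorem}

\subsection{The statement as printed}
Theorem~1 of~\cite{RD14} makes these assertions for the mixed choice
$(\cR,G^{\vee n},h_C)$, with vertex set $S$ and with no closure in $HR$. Its
part (iv) asserts only $\cR_I=\cR_{I1}=\cR_O$. The hypothesis of that part
names $G_B$ twice, which we read as a misprint for $G_A$ and $G_B$.

\begin{theorem}\label{thm:printed}
We always have $s\le h_C$, and the printed parts (ii) and (iv) are true. The
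printed part (iii) holds if and only if $s=h_C$. If $s<h_C$, the printed part
(i) fails too, with either vertex set and with or without closure. The case
$s<h_C$ occurs even for independent binary sources with $G_A$ and $G_B$
complete.
\end{theorem}

\section{Proofs of the results}
\label{sec:proofs}
We begin with the estimate behind every achievable rate.

\begin{lemma}\label{lem:first}
Let $T$ be a random independent set of $F$. Suppose that $a(v)=\Pr(v\in T)$ is
positive on the support of $V$, and put $\ell=\E\log(1/a(V))$. Then for every
$\epsilon>0$,
\[
H_\chi(F,V)\le(1+\epsilon)\ell+\log(1+1/\epsilon).
\]
\end{lemma}
\begin{IEEEproof}
Draw i.i.d.\ copies $T_1,T_2,\dots$ of $T$, independently of $V$. For $v$ in
the support, let $J(v)$ be the first $j$ with $v\in T_j$. It is geometric with
mean $1/a(v)$, so $\E\log J(v)\le\log(1/a(v))$ by Jensen's inequality. Hence
some fixed list $T_1,T_2,\dots$ has $\E\log J(V)\le\ell$.

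Color the support by $J$, and give every other vertex a color of its own. This
is a coloring, because each $T_j$ is independent. Let $q(j)=j^{-1-\epsilon}/C$,
where $C=\sum_{j\ge1}j^{-1-\epsilon}\le1+1/\epsilon$. Then
\[
H(J(V))\le\E\log\frac1{q(J(V))}\le(1+\epsilon)\ell+\log C. \IEEEQEDhereeqn
\]
\end{IEEEproof}

The next two lemmas apply this to two choices of $T$. The first is a
quantitative form of the limit theorem of~\cite{AO}, with the usual argument
for the lower bound.

\begin{lemma}\label{lem:or}
If $V^n$ consists of i.i.d.\ copies of $V$, then
\[
nH_F(V)\le H_\chi(F^{\vee n},V^n)\le(n+1)H_F(V)+\log(n+1).
\]
\end{lemma}
\begin{IEEEproof}
Let $M$ be the color of $V^n$ in some coloring, and let $W_i$ be the
projection of its color class on coordinate $i$. Then $W_i$ is an independent
set of $F$, it contains $V_i$, and it is a function of $M$. Since the $V_i$
are independent,
\[
H(M)\ge I(V^n;M)\ge\sum_i I(V_i;W_i)\ge nH_F(V).
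\]

For the upper bound, let $W$ attain $H_F(V)$ and put $b(v)=\Pr(v\in W)$. For
$v$ in the support, $p(w|v)$ is carried by sets containing $v$. So Jensen's
inequality gives
\[
\sum_w p(w|v)\log\frac{p(w|v)}{p(w)}\ge\log\frac1{b(v)},
\]
and therefore $\E\log(1/b(V))\le H_F(V)$. Let $T$ be the Cartesian product of
$n$ i.i.d.\ copies of $W$. It is an independent set of $F^{\vee n}$ with
$a(v^n)=\prod_i b(v_i)$, so $\ell\le nH_F(V)$. Apply Lemma~\ref{lem:first}
with $\epsilon=1/n$.
\end{IEEEproof}

\begin{lemma}\label{lem:block}
$ns\le H_\chi\bigl(G^{(n)},(X^n,Y^n)\bigr)\le ns+O(\sqrt n)$.
\end{lemma}
\begin{IEEEproof}
On $S^n$, the color $M$ together with $X^n$ determines $Z^n$. Thus
$H(M)\ge H(Z^n|X^n)=nH(Z|X)$, and likewise $H(M)\ge nH(Z|Y)$.

For the upper bound, give $\cZ^n\times[0,1]$ the product of counting and
Lebesgue measure, and draw an infinite sequence of i.i.d.\ uniform points from
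it. For each $x^n$ of positive probability, the set
\[
D_A(x^n)=\{(z^n,u):u\le p(z^n|x^n)\}
\]
has measure $1$. Let $g_A(x^n)$ be the $\cZ^n$-component of the first point
that lands in it. Define $D_B(y^n)$ and $g_B(y^n)$ in the same way, from the
same points, and put
\[
T=\{(x^n,y^n)\in S^n: g_A(x^n)=g_B(y^n)=f(x^n,y^n)\}.
\]
Two members of $T$ that share $x^n$ or $y^n$ have the same value of $f$. So
$T$ is an independent set of $G^{(n)}$.

Fix $(x^n,y^n)\in S^n$. Let $z^n=f(x^n,y^n)$ and
$\mu=\min\{p(z^n|x^n),p(z^n|y^n)\}>0$. The first point in
$D_A(x^n)\cup D_B(y^n)$ is uniform on this union, which has measure at most
$2$. If it falls in $\{z^n\}\times[0,\mu]$, it is the first point of both
sets, and then $(x^n,y^n)\in T$. Hence $a(x^n,y^n)\ge\mu/2$.

Put $L_A=-\log p(Z^n|X^n)$ and $L_B=-\log p(Z^n|Y^n)$. Each is a sum of $n$
bounded i.i.d.\ terms, so it has variance $O(n)$, and each has mean at most
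$ns$. Therefore
\begin{align*}
\ell&\le1+\E\max\{L_A,L_B\}\\
&\le1+ns+\E|L_A-\E L_A|+\E|L_B-\E L_B|\\
&\le ns+O(\sqrt n).
\end{align*}
Apply Lemma~\ref{lem:first} with $\epsilon=1/n$.
\end{IEEEproof}

In both cases of Theorem~\ref{thm:main} we have now shown that
\begin{equation}\label{eq:gamma}
n\gamma\le H_\chi\bigl(F_n,(X^n,Y^n)\bigr)\le n\gamma+o(n).
\end{equation}
It remains to translate between schemes and colorings. The next lemma takes
the place of Lemmas 1--4 of~\cite{RD14}.

\begin{lemma}\label{lem:dict}
The following hold in both cases of Theorem~\ref{thm:main}.
\begin{enumerate}[1)]
\item Given encoders admit zero-error decoders, symbolwise in case (b), if and
only if $\phi_C\circ(\phi_A\times\phi_B)$ colors $F_n$.
\item $c_A\times c_B$ colors $F_n$ if and only if $c_A$ colors $G_A^{\vee n}$
and $c_B$ colors $G_B^{\vee n}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) For its $i$-th output, A may use $M_C$ and a \emph{view}, which is $x^n$ in
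case (a) and $x_i$ in case (b). The same goes for B. Say that two inputs
conflict if, for some node and some $i$, they give the same view while their
$i$-th pairs lie in $S$ and have different values of $f$. Decoders exist
exactly when conflicting inputs always get different $M_C$. By the
definitions, the conflicting pairs are the edges of $F_n$.

2) The ends of an edge of $F_n$ are adjacent in $G$ in some coordinate $i$.
There, either $x_i,x_i'$ are adjacent in $G_A$ or $y_i,y_i'$ are adjacent in
$G_B$. This proves the ``if'' part. Conversely, let $x^n,x'^n$ be adjacent in
$G_A^{\vee n}$. Choose $i$ and $y$ with $(x_i,y),(x_i',y)$ adjacent in $G$,
and let $y^n=(y,\dots,y)$. Then $(x^n,y^n)$ and $(x'^n,y^n)$ are adjacent in
$F_n$, which forces $c_A(x^n)\ne c_A(x'^n)$. The argument for $c_B$ is
symmetric.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
Every edge of $F_{m+n}$ restricts to an edge of $F_m$ on the first $m$
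coordinates or to an edge of $F_n$ on the last $n$. So color covers of $F_m$
and $F_n$, used side by side, form a color cover of $F_{m+n}$, and their
entropies add. In particular $HR$ is convex.

{\it Part (i):} By Lemma~\ref{lem:dict}, the three messages of a scheme form a
color cover. The expected length of a prefix-free message is at least its
entropy, so $\cR^*\subseteq HR$.

Conversely, take a color cover of $F_n$ and use it $k$ times side by side.
Encode each of the three resulting colors by a prefix-free code whose expected
length exceeds the entropy by at most $2$. For this, use the lengths
$\lceil\log(1/p)\rceil+1$, which leave half of the Kraft sum for colors of
probability zero. The relay can compute its color from the other two, and
Lemma~\ref{lem:dict} supplies the decoders. Each rate exceeds the normalized
entropy by at most $2/(kn)$. Letting $k\to\infty$ gives $HR\subseteq\cR^*$.

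{\it Part (ii):} Take $c_A,c_B$ to be identity maps and $c_C$ a minimum
entropy coloring of $F_n$. By \eqref{eq:gamma}, $\cR_{I1}\subseteq HR$. Next
take minimum entropy colorings $c_A,c_B$ of $G_A^{\vee n},G_B^{\vee n}$, and
$c_C=c_A\times c_B$. This is a color cover by Lemma~\ref{lem:dict}, and
$H(c_C)\le H(c_A)+H(c_B)$. By Lemma~\ref{lem:or}, $\cR_{I2}\subseteq HR$.
Convexity and part (i) finish the proof.

{\it Part (iii):} In any color cover, $c_C$ colors $F_n$, and by
Lemma~\ref{lem:dict} the maps $c_A,c_B$ color $G_A^{\vee n},G_B^{\vee n}$. By
Lemma~\ref{lem:or} and \eqref{eq:gamma}, the entropies of $c_A,c_B,c_C$ are at
least $nh_A,nh_B,n\gamma$. So $\cR^*=HR\subseteq\cR_O$.

{\it Part (iv):} In a complete graph, $V\in W$ forces $W=\{V\}$. Thus
$h_A=H(X)$ and $h_B=H(Y)$, and
$\cR_O=\cR_{I1}\subseteq\cR_I\subseteq\cR^*\subseteq\cR_O$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:printed}}
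Since $G^{(n)}$ is a subgraph of $G^{\vee n}$, \eqref{eq:gamma} gives
$s\le h_C$. The printed single letter regions are those of case (b). So the
printed part (iv) follows from case (b), and so does the printed part (ii),
because $\Rs\subseteq\cR$. If $s=h_C$, the printed part (iii) is that of
case~(a).

Suppose $s<h_C$. By case (a), $(H(X),H(Y),s)\in\cR$. But $R_C\ge h_C$ holds
throughout the printed $\cR_O$. It also holds throughout the printed $HR$ and
its closure, by Lemma~\ref{lem:or} applied to $G$ or to its restriction to
$S$. So the printed parts (i) and (iii) both fail. The last claim is
Example~\ref{ex:xor}.
\hfill\IEEEQED

\begin{example}\label{ex:xor}
Let $X,Y$ be independent Bernoulli$(1/4)$ and let $f(x,y)=x\oplus y$. Both
confusability graphs are complete. The graph $G$ is a $4$-cycle, and $f$ is
constant on each of its independent sets. So any admissible $W$ determines
$Z$, and with $h$ the binary entropy,
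\[
h_C\ge H(Z)=h(3/8)>h(1/4)=s.
\]
Here $\cR$ is strictly larger than the set on which the printed bounds agree.
\end{example}

The failure can also be checked by hand at block length two.

\begin{example}
Let $\cX=\cY=\mathbb{Z}_{16}\cup\{*\}$. Let $(X,Y)$ be uniform on the $32$
pairs with exactly one entry $*$, and on these pairs let $f$ be the other
entry. On $S$, the graph $G$ is two disjoint $16$-cliques. An independent set
contains at most two points of $S$, so $h_C\ge5-1=4$.

Take $n=2$, and let A and B send their data in full. If the input is in $S^2$
and each node holds one of $z_1,z_2$, the relay sends $0$ followed by
$z_1+z_2 \bmod 16$, which takes $5$ bits. If the input is in $S^2$ and one
node holds both, it sends $10$ followed by $z_1,z_2$, which takes $10$ bits.
Outside $S^2$ it sends $11$ followed by the whole input in a fixed length
code. This scheme is zero-error. The first two cases have probability $1/2$
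each, so $R_C=3.75<h_C$.
\end{example}

Finally, if $G$ has vertex set $S$, the printed parts (i) and (iii) contradict
each other, whatever class of schemes is used.

\begin{example}\label{ex:pent}
As in~\cite{RD14}, let $(X,Y)$ be uniform on the pairs in $\mathbb{Z}_5^2$
with $y-x\in\{0,1\}$, and let $f$ test equality. Then $G_A$ is the pentagon,
so $h_A\ge\log5-1$. Take $n=2$, let $c_A(x_1,x_2)=x_2-2x_1\bmod5$, and let
$c_B$ be the identity. For each $y^2$, the four possible sequences $x^2$ get
distinct values of $c_A$. So $c_C=c_A\times c_B$ is injective on $S^2$, and we
have a color cover of the OR product on $S^2$. Its first rate is
$\frac12\log5<\log5-1$, so it lies outside $\cR_O$.
\end{example}

\section{Conclusion}
\label{sec:con}
The main theorem of~\cite{RD14} combines the model of one problem with the
graph of another. General decoders lead to $G^{(n)}$ and the relay rate
$\max\{H(Z|X),H(Z|Y)\}$. Symbolwise decoders lead to $G^{\vee n}$ and the
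graph entropy $h_C$. With unrestricted inputs, all four parts hold in each
setting, and one bound on a geometric waiting time gives every coloring that
is needed. We have not found a single letter formula for either region for
general $f$ and $p_{XY}$.

\begin{thebibliography}{99}
\bibitem{Wit} H.~S. Witsenhausen, ``The zero-error side information problem
and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22,
pp.~592--593, 1976.
\bibitem{AO} N.~Alon and A.~Orlitsky, ``Source coding and graph entropies,''
\emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~1329--1339, 1996.
\bibitem{Kor} J.~K\"orner, ``Coding of an information source having ambiguous
alphabet and the entropy of graphs,'' in \emph{Proc. 6th Prague Conf. Inf.
Theory}, 1973, pp.~411--425.
\bibitem{Sha} O.~Shayevitz, ``Distributed computing and the graph entropy
region,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~3435--3449, 2014.
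\bibitem{RD14} J.~Ravi and B.~K. Dey, ``Zero-error function computation
through a bidirectional relay,'' arXiv:1411.6835, 2014.
\bibitem{RD16} J.~Ravi and B.~K. Dey, ``Function computation through a
bidirectional relay,'' arXiv:1609.07923, 2016.
\bibitem{MKD} D.~Malak, V.~Kumar K.~P., and M.~R. Deylam Salehi,
``Graph-theoretic bounds for non-linear function computation broadcast,''
arXiv:2610.08202, 2026.
\bibitem{RD16b} J.~Ravi and B.~K. Dey, ``Broadcast function computation with
complementary side information,'' arXiv:1610.00867, 2016.
\bibitem{TNKR} E.~Tuncel, J.~Nayak, P.~Koulgi, and K.~Rose, ``On complementary
graph entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~2537--2546,
2009.
\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated
information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~471--480,
1973.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``On the capacity of computation
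broadcast,'' arXiv:1903.07597, 2019.
\bibitem{KZ} I.~Kontoyiannis and R.~Zamir, ``Mismatched codebooks and the role
of entropy-coding in lossy data compression,'' arXiv:cs/0511009, 2005.
\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Strong functional representation
lemma and applications to coding theorems,'' arXiv:1701.02827, 2017.
\bibitem{CKLMS} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and
G.~Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs,''
\emph{Combinatorica}, vol.~10, pp.~27--40, 1990.
\bibitem{CFJJM} J.~Cardinal, S.~Fiorini, G.~Joret, R.~M. Jungers, and J.~I.
Munro, ``An efficient algorithm for partial order production,''
arXiv:0811.2572, 2008.
\bibitem{KT} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for
classification problems with pairwise relationships: metric labeling and
Markov random fields,'' \emph{J. ACM}, vol.~49, pp.~616--639, 2002.
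\bibitem{Hol} T.~Holenstein, ``Parallel repetition: simplifications and the
no-signaling case,'' in \emph{Proc. ACM STOC}, 2007.
\bibitem{WE} T.~Weissman and A.~El~Gamal, ``Source coding with
limited-look-ahead side information at the decoder,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, pp.~5218--5239, 2006.
\end{thebibliography}
\end{document}
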